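# Asynchronous Distributed Consensus: A Short Proof of the Sharp Time Bound and a Corrected Minimum-Communication Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sawant, Chakraborty and Pal proposed an asynchronous protocol for single-integrator agents with bounded inputs on a fixed connected undirected graph. Their main result has three parts: the protocol reaches approximate consensus by a given deadline, this time bound is sharp, and no protocol that always meets the deadline uses fewer updates on any instance. In this paper, the first two parts are proved at full strength from one short comparison lemma. The third part is false as stated: on a star with 33 leaves, a competing protocol uses 88 updates instead of 89. We give a short proof of a corrected version. Among rules satisfying the original worst-case constraints, the protocol minimizes an agent's number of updates against any fixed admissible motion of its neighbours. Within that class, it also minimizes the aggregate cost when all initial disagreements lie within the tolerance.

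## I. Introduction

Agents in a multi-agent system (MAS) must exchange information to agree on a common value, and each exchange uses energy and bandwidth. Self-triggered protocols limit this expense by letting an agent decide, at each update, when its next update will occur.

De Persis and Frasca [2] gave such a protocol with ternary inputs, and bounded its convergence time and communication cost by a Lyapunov argument. Sawant, Chakraborty and Pal [1] chose each inter-update duration to be the longest that is safe against all inputs of the neighbours. They obtained a sharp time bound that does not depend on the graph, and asserted that the total number of updates is minimal. For a single linear plant, on the other hand, Gleizer, Madnani and Mazo [3] showed that sampling earlier than necessary can reduce the long-run sampling rate.

This paper revisits the main result of [1], namely its Theorems 15 and 16 together with their base cases, Theorems 8, 10 and 14. The contributions are as follows.

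1. We prove the time bound for every connected graph and initial condition, and prove its sharpness for every tolerance, input bound and positive initial spread (Theorems 3 and 5, Section VI).
2. We prove optimality among *safe* rules, meaning those that satisfy the worst-case constraints of [1]. It holds against any fixed neighbour trajectories with bounded inputs. It also holds in closed loop if all initial disagreements are within the tolerance (Theorem 7).
3. We disprove the unrestricted optimality claim, even within the class of safe rules (Theorem 8). That part of [1] therefore cannot be proved at its stated strength, and Theorem 7 is a weaker replacement.

The only earlier proof of the sharp time bound that we know is the one in [1]. It confines the states through three lemmas (Lemmas 18–20). For sharpness, it uses a separate five-part computation that orders the update instants and tracks the states of three groups of agents (Lemma 21). We replace both arguments with one inequality, Lemma 11, applied to two explicit vectors. No update instant has to be computed.

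Lemma 11 is a form of the classical discrete maximum principle, whose convex-hull version is standard in consensus theory [4]. The graph family used for sharpness comes from [1]. So do the last step of the upper bound and the use of extreme neighbour inputs in Lemma 6. Theorem 7 uses the textbook "greedy stays ahead" argument [5], and Theorem 8 is a network instance of the early-sampling effect studied in [3]. No result from these works is assumed in our proofs.

Sections II and III describe the problem and the protocol. Section IV treats the consensus time, Section V the communication cost, and Section VI longer deadlines. Section VII concludes, and the Appendix contains the remaining proofs.

## II. Preliminaries and Problem Formulation

### A. System description

Let $G$ be a fixed, connected, simple undirected graph on $\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has neighbour set $S_i$, degree $n_i=|S_i|$ and dynamics
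$$\dot x_i=u_i,\qquad |u_i|\le\beta, \tag{1}$$
where $\beta>0$ and $u_i$ is measurable. Such inputs are called *admissible*.

The Laplacian acts by $(Lh)_i=\sum_{j\in S_i}(h_i-h_j)$. With $X=(x_1,\dots,x_n)$, the *local disagreement* of agent $i$ is $z_i=(LX)_i$. Thus, almost everywhere,
$$\dot z_i=n_iu_i-\sum_{j\in S_i}u_j. \tag{2}$$
We write
$$D=\max_i x_i(0)-\min_i x_i(0),\qquad T^*=\frac{D}{2\beta}.$$

### B. Consensus and communication model

Fix a tolerance $\alpha>0$. Agent $i$ is *in the band* when $|z_i|\le\alpha$. The *$\alpha$-consensus time* is
$$T_\alpha=\inf\{t\ge0:\ |z_i(s)|\le\alpha\ \text{ for all } s\ge t \text{ and all } i\}.$$

Every agent updates at time $0$. At an update, it obtains its neighbours' current states, chooses its next update instant, and fixes its input until then. Delays are zero. The number of updates of agent $i$ in $[0,t]$ is $C_i(t)$, and $C_{MAS}(t)=\sum_iC_i(t)$. A superscript $*$ on a cost refers to the protocol of [1], and a superscript $Q$ to a competitor $Q$.

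### C. Problem formulation

Let $\gamma\ge1$. A distributed protocol is *feasible* if $T_\alpha\le2\gamma T^*$ for every $n$, $G$ and $X(0)$. The main result of [1] consists of the following claims about its protocol.

- **(A)** It is feasible.
- **(B)** Its consensus time can be arbitrarily close to $2\gamma T^*$.
- **(C)** On every instance, $C^*_{MAS}(2\gamma T^*)\le C^Q_{MAS}(2\gamma T^*)$ for every feasible $Q$.

We take $\gamma=1$ until Section VI.

## III. Protocol I: For the Deadline $2T^*$

Define
$$m_i(t)=\max\{|z_i(t)|,\alpha\},\qquad \tau_i(t)=\frac{m_i(t)+\alpha}{2\beta n_i}.$$
The two cases of Protocol I in [1] then become a single rule. At an update instant $s$, agent $i$ applies the constant input
$$u_i=-\beta\,\frac{z_i(s)}{m_i(s)} \tag{3}$$
and schedules its next update at $s'=s+\tau_i(s)$. It broadcasts its state and input, from which its neighbours can compute its state up to time $s'$.

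We will also allow early updates. An *early run* is a trajectory in which every agent uses (3), has $0<s'-s\le\tau_i(s)$ at every update, and updates finitely often in bounded intervals. Every run of Protocol I is an early run, since $\tau_i\ge\alpha/(\beta n_i)$. The map $X\mapsto-X$ preserves early runs.

Suppose that (3) is used on $[s,s')$, where $s'-s\le\tau_i(s)$. For $t\in[s,s']$, put $\theta=\beta n_i(t-s)/m_i(s)$. Since $m_i\ge\alpha$, we have $0\le\theta\le1$. Integrating (3) gives
$$x_i(t)=x_i(s)-\frac{\theta}{n_i}z_i(s)=(1-\theta)\,x_i(s)+\frac{\theta}{n_i}\sum_{j\in S_i}x_j(s). \tag{4}$$
Thus the state is a convex combination of the last sampled states, both inside and outside the band.

## IV. $\alpha$-Consensus under Protocol I

### A. Safe decisions

The following definition collects the worst-case constraints (16), (17) and (19) of [1].

**Definition 1.** At an update instant $s$, a choice of an admissible input and a next instant $s'$ is *safe* if the following hold for all admissible inputs of the neighbours.

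- **(S1)** If $|z_i(s)|\le\alpha$, then $|z_i|\le\alpha$ on $[s,s']$.
- **(S2)** If $|z_i(s)|>\alpha$ and $\sigma=\operatorname{sign}z_i(s)$, then $u_i=-\sigma\beta$ on $[s,s')$ and $\sigma z_i\ge-\alpha$ on $[s,s']$.

A rule is *safe* if, against all admissible neighbour inputs, it makes only safe decisions and updates finitely often in bounded intervals.

**Lemma 2.**

1. Holding the input (3) for a time at most $\tau_i(s)$ is safe.
2. Suppose that agent $i$ makes only safe decisions, finitely many in each bounded interval. Let $e_i\in[0,\infty]$ be the first time at which it is in the band. Then $u_i=-\beta\operatorname{sign}z_i(0)$ on $[0,e_i)$, and $|z_i|\le\alpha$ on $[e_i,\infty)$.

The proof is in Appendix A.

### B. $\alpha$-consensus within time $2T^*$

The next theorem gives claim (A).

**Theorem 3.** For every $n$, $G$ and $X(0)$, every early run satisfies
$$|z_i(t)|\le\max\{\alpha,\ n_i(D-\beta t)\}\qquad\text{for all } i \text{ and all } t\ge0.$$
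In particular, every early run, including that of Protocol I, has $T_\alpha\le2T^*$.

The proof is in Appendix C. For claim (B), we use the graphs of [1, Example 9].

**Example 4.** Let $r\ge2$ be an integer, and let $n=r^2+r$. Agents $2,\dots,n$ form a complete graph, and agent $1$ is adjacent to agents $2,\dots,r+1$. Take $x_1(0)=0$, and $x_i(0)=D$ for $i\ge2$.

**Theorem 5.** For all $\alpha,\beta,D>0$, Protocol I on Example 4 satisfies
$$2T^*-\frac{\alpha+D+D^2/\alpha}{\beta r}\ \le\ T_\alpha\ \le\ 2T^*.$$

The proof is in Appendix D. The values $\alpha=3$, $\beta=1$ and $D=5$ give $5-49/(3r)\le T_\alpha\le5$, which implies [1, Theorem 10].

## V. Optimality of Protocol I

### A. Maximization of inter-update durations

**Lemma 6.** Every safe decision has $s'-s\le\tau_i(s)$.

*Proof.* In case (S1), let all neighbours use $+\beta$, or let them all use $-\beta$. The two resulting values of $z_i(s')$ differ by $2\beta n_i(s'-s)$, and both lie in $[-\alpha,\alpha]$. In case (S2), let all neighbours use $\sigma\beta$. Then $|z_i(s)|-2\beta n_i(s'-s)\ge-\alpha$. In either case, $2\beta n_i(s'-s)\le m_i(s)+\alpha$. ∎

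By Lemmas 2.1 and 6, Protocol I takes the longest safe step. This recovers the max-min results [1, Lemmas 11 and 12].

### B. Optimality among safe rules

Given $G$ and $X(0)$, let $W_i(t)$ be the supremum of $C_i(t)$ over all admissible inputs of the neighbours of agent $i$. This evaluates the cost under the same uncertainty as in Definition 1.

**Theorem 7.** Let $Q$ be a protocol in which every agent uses a safe rule. The following hold for every $n$, $G$, $X(0)$ and $t\ge0$.

1. If agent $i$ faces the same admissible neighbour trajectories under $Q$ and under Protocol I, then $C_i^*(t)\le C_i^Q(t)$.
2. The worst-case costs satisfy $\sum_iW_i^*(t)\le\sum_iW_i^Q(t)$.
3. If $|z_i(0)|\le\alpha$ for all $i$, then the closed-loop costs satisfy
$$C^*_{MAS}(t)=\sum_i\Big(1+\Big\lfloor\frac{\beta n_it}{\alpha}\Big\rfloor\Big)\le C^Q_{MAS}(t).$$

*Proof.* Fix the neighbour trajectories. By Lemma 2, agent $i$ moves identically under both rules until it enters the band, and afterwards $m_i=\alpha$ under both. Hence the function $f(t)=t+\tau_i(t)$ is the same for the two rules. It is nondecreasing, because (2) makes $m_i$ Lipschitz with constant $2\beta n_i$.

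Let $q_k$ and $p_k$ be the $k$th update instants under $Q$ and Protocol I, so that $q_1=p_1=0$. If $q_k\le p_k$, then Lemma 6 gives
$$q_{k+1}\le f(q_k)\le f(p_k)=p_{k+1}.$$
Induction proves part 1. Taking suprema and summing over $i$ proves part 2.

In part 3, Lemma 2 gives $m_i\equiv\alpha$ in both closed loops. The durations of agent $i$ therefore equal $\alpha/(\beta n_i)$ under Protocol I. By Lemma 6, they are at most this value under $Q$. ∎

### C. A counterexample to unrestricted optimality

**Theorem 8.** For every $\alpha,\beta>0$, there are a feasible protocol $Q$, consisting of safe rules, and an instance such that
$$C^Q_{MAS}(2T^*)=88<89=C^*_{MAS}(2T^*).$$
Protocol $Q$ uses the same local information and the same kind of messages as Protocol I. Hence claim (C) is false.

*Proof.* Measure states in units of $\alpha$ and time in units of $\alpha/\beta$, so that $\alpha=\beta=1$. Let $Q$ be Protocol I with one change: an agent of degree one that samples $|z_i|>1$ holds its input for time $1/2$. Every run of $Q$ is an early run. Thus $Q$ is feasible by Theorem 3, and its rules are safe by Lemma 2.1.

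Take a star with 33 leaves, with the centre at $0$ and all leaves at $4/3$. The deadline is $4/3=88/66$. The leaves move identically. Let $g$ be their common state minus that of the centre. Each leaf has disagreement $g$, and the centre has disagreement $-33g$. Under both protocols, the centre first samples $-44$ and applies the input $+1$ until time $45/66$.

*Protocol I.* Each leaf applies $-1$ until its second update, at time $7/6$. Its third update is no earlier than $13/6$, which is after the deadline. We have
$$g(45/66)=\frac43-2\cdot\frac{45}{66}=-\frac1{33}.$$
The centre therefore samples $1$ at time $45/66$ and stays in the band. It makes 23 updates, at
$$0,\ \tfrac{45}{66},\ \tfrac{47}{66},\ \tfrac{49}{66},\ \dots,\ \tfrac{87}{66}.$$
The total is $2\cdot33+23=89$.

*Protocol $Q$.* Each leaf makes its second update at time $1/2$, when $g=1/3$. It then applies $-1/3$ until time $3/2$, which is after the deadline. Hence
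$$g(45/66)=\frac13-\frac43\cdot\frac{12}{66}=\frac1{11}.$$
The centre samples $-3$ and keeps the input $+1$ for a further time $4/66$. Then
$$g(49/66)=\frac1{11}-\frac43\cdot\frac4{66}=\frac1{99},$$
so the centre samples $-1/3$ and stays in the band. It makes 22 updates, at
$$0,\ \tfrac{45}{66},\ \tfrac{49}{66},\ \tfrac{51}{66},\ \dots,\ \tfrac{87}{66}.$$
The total is $2\cdot33+22=88$. ∎

**Remark 9.** No update falls on the deadline, so the example also works if updates are counted in $[0,2T^*)$. The proof of [1, Theorem 14] infers from a smaller count that some duration exceeds the prescribed one. However, the prescribed duration depends on the sampled disagreement, which can differ between two closed loops. Above, the centre obeys Protocol I in both runs, and it saves an update because the leaves move differently.

## VI. Protocol II: For the Deadline $2\gamma T^*$

Protocol II of [1] is Protocol I with $\widetilde\beta=\beta/\gamma$ in place of $\beta$.

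**Corollary 10.** For every $\gamma\ge1$, Protocol II satisfies (A) and (B), and fails (C). Theorem 7 holds for it when admissibility and safety refer to the bound $\widetilde\beta$, and $\widetilde\beta$ replaces $\beta$ in part 3. Its cost $C^*_{MAS}(2\gamma T^*)$ does not depend on $\gamma$.

*Proof.* Apply Theorems 3, 5, 7 and 8 with $\widetilde\beta$. The deadline becomes $D/\widetilde\beta=2\gamma T^*$, and all inputs respect (1) because $\widetilde\beta\le\beta$.

Replacing $\beta$ by $\widetilde\beta$ divides every input by $\gamma$ and multiplies every duration by $\gamma$. So if $X(t)$ is the run of Protocol I, then $X(t/\gamma)$ is the run of Protocol II, with every update instant multiplied by $\gamma$. This proves the last assertion, which is [1, Theorem 17]. ∎

## VII. Conclusion and Future Work

The time bound of [1] and its sharpness both follow from the averaging identity (4) and one comparison lemma. The protocol minimizes communication among safe rules in the senses of Theorem 7, but it does not minimize the closed-loop cost on every instance. We have not determined the least closed-loop cost achievable when some agents start outside the band.

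## Appendix

### A. Proof of Lemma 2

If $u_i=-\sigma\beta$ with $\sigma=\pm1$, then (2) gives
$$-2\beta n_i\le\sigma\dot z_i\le0. \tag{5}$$

*Part 1.* Let $t\in[s,s']$. By (4),
$$z_i(t)=(1-\theta)z_i(s)-\sum_{j\in S_i}\big(x_j(t)-x_j(s)\big).$$
If $|z_i(s)|\le\alpha$, then $m_i(s)=\alpha$, and the sum has absolute value at most $\beta n_i(t-s)=\theta\alpha$. Hence $|z_i(t)|\le(1-\theta)\alpha+\theta\alpha=\alpha$.

If $|z_i(s)|>\alpha$, then (3) equals $-\sigma\beta$ with $\sigma=\operatorname{sign}z_i(s)$. By (5),
$$\sigma z_i(t)\ge|z_i(s)|-2\beta n_i\tau_i(s)=-\alpha.$$

*Part 2.* By continuity, $z_i$ keeps its initial sign $\sigma$ on $[0,e_i)$, so (S2) gives the stated input there.

If $0<e_i<\infty$, take consecutive updates with $s<e_i\le s'$. On $[s,s']$, the function $\sigma z_i$ is nonincreasing by (5) and is at least $-\alpha$ by (S2). The agent is therefore in the band on $[e_i,s']$. From $s'$ onward, or from time $0$ if $e_i=0$, condition (S1) keeps it there. ∎

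### B. Intermediate result for Theorems 3 and 5

**Lemma 11 (Comparison).** Let $h\in\mathbb R^n$ and $\lambda\ge0$ satisfy $h_i\le x_i(0)$ and $(Lh)_i\le\lambda$ for all $i$. Then every early run satisfies
$$x_i(t)\ge h_i-\frac{\beta\lambda}{\alpha}\,t\qquad\text{for all } i \text{ and all } t\ge0.$$

*Proof.* Put $c=\beta\lambda/\alpha$. List the distinct update instants of all agents as $0=s_0<s_1<\cdots$, a sequence that tends to infinity. The claim holds at time $0$. Suppose that it holds on $[0,s_p]$, and let $t\in(s_p,s_{p+1}]$.

The last update $s$ of agent $i$ strictly before $t$ satisfies $s\le s_p$. The weights in (4) are nonnegative and sum to one, and $\theta/n_i\le\beta(t-s)/\alpha$. Therefore
$$x_i(t)\ \ge\ h_i-\frac{\theta}{n_i}(Lh)_i-cs\ \ge\ h_i-c(t-s)-cs\ =\ h_i-ct.\qquad∎$$

### C. Proof of Theorem 3

Apply Lemma 11 with $\lambda=0$ and every entry of $h$ equal to $\min_kx_k(0)$. It shows that no state falls below this minimum.

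Suppose that $|z_i(t)|>\alpha$. Replacing $X$ by $-X$ if necessary, assume that $z_i(t)>\alpha$. By Lemma 2, the agent has not yet entered the band, and $x_i(t)=x_i(0)-\beta t$. Hence
$$z_i(t)\le n_i\Big(x_i(0)-\beta t-\min_kx_k(0)\Big)\le n_i(D-\beta t).$$
This proves the inequality. For $t\ge D/\beta=2T^*$, it reads $|z_i(t)|\le\alpha$. ∎

### D. Proof of Theorem 5

The upper bound is Theorem 3. For the lower bound, put $\delta=D/(n-r)=D/r^2$ and define $h$ as follows.

| Agents | $h_i$ | $(Lh)_i$ |
|---|---|---|
| $i=1$ | $0$ | $-r(D-\delta)\le0$ |
| $2\le i\le r+1$ | $D-\delta$ | $(D-\delta)-(n-r-1)\delta=0$ |
| $r+2\le i\le n$ | $D$ | $r\delta=D/r$ |

Lemma 11 applies with $\lambda=D/r$. For $t\le D/\beta$ and $j\in S_1$, it gives
$$x_j(t)\ge D-\frac{D}{r^2}-\frac{D^2}{\alpha r}.$$
Also, $x_1(t)\le\beta t$ by (1). Summing over the $r$ neighbours of agent $1$ and using $D/r\le D$, we obtain
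$$-z_1(t)\ge r(D-\beta t)-D-\frac{D^2}{\alpha}.$$
The right side exceeds $\alpha$ whenever $0\le\beta t<D-(\alpha+D+D^2/\alpha)/r$. Agent $1$ is outside the band at all such times, which proves the lower bound. ∎
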